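\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Recurrence for\\ Backtrack-Downweighted Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arrigo, Higham and Noferini found a four-term recurrence that counts the
walks on a finite, unweighted, loop-free directed graph when every
backtracking step costs a factor $\theta$. We give a short, self-contained
proof, valid for all real $\theta$. Substituting the definition of the
weight of a single walk into itself, and then summing over walks, produces
a recurrence whose coefficients repeat with period two. One subtraction
reduces it to four terms. The argument needs no edge-indexed unknowns, no
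generating functions and no separate treatment of one-way edges. The known
formulas for the generating function and for Katz-style centrality follow
wherever the series converges.
\end{abstract}

\section{Motivation}\label{sec:mot}

\subsection{Walks with a Penalty for Backtracking}

A walk backtracks when it returns at once to the node it has just left.
Walks that never do so are central to the theory of zeta functions of graphs
\cite{BL70,TP09}, and they are used to rank the nodes of a network
\cite{AGHN18}. Arrigo, Higham and Noferini \cite{AHN21} studied the milder
rule in which a backtracking step is permitted but multiplies the weight of
the walk by $\theta\in[0,1]$. Their main result \cite[Theorem~3.1]{AHN21} is
a four-term recurrence for the resulting counts on an unweighted, loop-free
directed graph. The centrality measures in that paper rest on it, as do the
more recent diffusion operators in \cite{AD26}.

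The recurrence can also be extracted from an earlier theorem of Bartholdi on
labelled graphs \cite[Theorem~2.4]{Bar99}, for which he gave two proofs. A
new proof must therefore be measured against these as well.

\subsection{Expanding rather than Correcting}

The existing arguments meet one of two obstacles.
\begin{description}
\item[a.] A direct attack on the four-term recurrence, as in \cite{AHN21},
extends the walks by one edge and then repairs their weights. The repairs
overlap, and they depend on whether an edge is reciprocated.
\item[b.] The arguments in \cite{Bar99} work with power series and
with additional structure, namely a linear system in the first proof and
inclusion--exclusion over the backtracking steps in the second.
\end{description}
We avoid both by proving a \emph{longer} recurrence first. It holds one walk
at a time, where it is just the definition of the weight written out, and
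its periodic tail cancels in a single subtraction. Our contribution is this
derivation. The formulas themselves are known, and the closest precedents
for the idea are Bartholdi's second proof and the treatment of the case
$\theta=0$ on weighted graphs in \cite{AHNW24}.

The paper is arranged as follows. Section~\ref{sec:bg} fixes notation.
Section~\ref{sec:btdw} proves Theorem~\ref{thm:rec}, which is
\cite[Theorem~3.1]{AHN21} with $\theta$ allowed to be any real number. The
proof uses nothing beyond the definitions. Section~\ref{sec:res} recovers
the generating function and the Katz system of \cite[section~4]{AHN21}.
Section~\ref{sec:comp} compares the proof with its predecessors, and
section~\ref{sec:disc} concludes.

\section{Background and Notation}\label{sec:bg}

Throughout, $A\in\{0,1\}^{n\times n}$ is the adjacency matrix of a directed
graph without loops. The matrix $S$, with entries $s_{ij}=a_{ij}a_{ji}$,
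records the reciprocated edges, and $D$ is the diagonal matrix with
\[
 d_{ii}=(A^2)_{ii}=\sum_{\ell=1}^n s_{i\ell}.
\]

A \emph{walk of length $k$} is a sequence of nodes $i_0,i_1,\ldots,i_k$ with
$a_{i_{t-1}i_t}=1$ for $1\le t\le k$. Its $t$th step, from $i_{t-1}$ to
$i_t$, \emph{backtracks} if $t\ge2$ and $i_t=i_{t-2}$. Fix $\theta\in\R$ and
put $\mu=1-\theta$. A walk with $r$ backtracking steps has \emph{weight}
$\theta^r$, where $0^0=1$. The $(i,j)$ entry of the matrix $q_k=q_k(A)$ is
the total weight of the walks of length $k$ from $i$ to $j$. In particular,
$q_0=I$.

\section{Backtrack-Downweighted Walk Counts}\label{sec:btdw}

Call a walk of positive length a \emph{zigzag} if all of its steps after the
first backtrack. The idea of the proof can be seen on the walk
$1\to2\to3\to2\to3$, of weight $\theta^2$. Its last one, two and three steps
form zigzags. Deleting them leaves walks of weight $\theta$, $1$ and $1$,
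respectively, and the original weight is an alternating combination of
these:
\[
 \theta^2=\theta-\mu\cdot1+\mu^2\cdot1 .
\]
Every walk obeys an identity of this kind.

\begin{theorem}\label{thm:rec}
For every finite, unweighted, loop-free directed graph and every
$\theta\in\R$, we have $q_1=A$, $q_2=A^2-\mu D$ and, for $k\ge2$,
\begin{equation}\label{eq:rec}
 q_{k+1}=q_kA+\mu\,q_{k-1}(\mu I-D)-\mu^2q_{k-2}(A-S).
\end{equation}
\end{theorem}

\begin{proof}
The zigzags of length one are the edges. A longer zigzag
$i,\ell,i,\ell,\ldots$ exists exactly when $s_{i\ell}=1$, and it ends at $i$
if its length is even and at $\ell$ if its length is odd. So the zigzags of
lengths $1,2,3,4,5,\ldots$ are counted by the matrices $A,D,S,D,S,\ldots$.

Take a walk of length $k\ge1$. Let $w_t$ be the weight of its first $t$
steps, and let $b_t$ be $1$ if step $t$ backtracks and $0$ otherwise. By
definition, $w_t=w_{t-1}-\mu b_tw_{t-1}$. Starting from $t=k$ and repeatedly
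substituting this into the last term gives
\begin{equation}\label{eq:one}
 w_k=w_{k-1}-\mu\,b_k\,w_{k-2}+\mu^2\,b_kb_{k-1}\,w_{k-3}-\cdots,
\end{equation}
which ends with the term in $w_0$ because $b_1=0$. The coefficient of
$w_{k-m}$ is $(-\mu)^{m-1}$ if the last $m$ steps form a zigzag, and zero
otherwise. Now sum over all walks of length $k$ from $i$ to $j$. The $m$th
term counts an arbitrary walk of length $k-m$, with its weight, followed by
an arbitrary zigzag of length $m$. Hence
\begin{equation}\label{eq:long}
 q_k=q_{k-1}A-\mu\,q_{k-2}D+\mu^2q_{k-3}S-\mu^3q_{k-4}D+\mu^4q_{k-5}S-\cdots,
\end{equation}
ending with the term in $q_0$.

The cases $k=1,2$ give $q_1$ and $q_2$. For $k\ge2$, write \eqref{eq:long}
for $q_{k+1}$ and subtract $\mu^2$ times \eqref{eq:long} for $q_{k-1}$. The
terms in $q_{k-3},q_{k-4},\ldots$ cancel, leaving
\[
 q_{k+1}-\mu^2q_{k-1}=q_kA-\mu\,q_{k-1}D+\mu^2q_{k-2}(S-A),
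\]
which is \eqref{eq:rec}.
\end{proof}

As observed in \cite{AHN21}, the coefficients may also be placed on the
left.

\begin{corollary}\label{cor:left}
In the setting of Theorem~\ref{thm:rec}, for $k\ge2$,
\[
 q_{k+1}=Aq_k+\mu(\mu I-D)q_{k-1}-\mu^2(A-S)q_{k-2}.
\]
\end{corollary}

\begin{proof}
Reading a walk backwards preserves its weight, so $q_k(A^T)=q_k(A)^T$. The
matrices $D$ and $S$ are symmetric, and they are the same for $A^T$ as for
$A$. Apply \eqref{eq:rec} to $A^T$ and transpose.
\end{proof}

\begin{remark}
The choice $\theta=0$ gives the recurrence of Bowen and Lanford \cite{BL70}
for nonbacktracking walks, which is thus proved along the way. The choice
$\theta=1$ gives $q_k=A^k$.
\end{remark}

\section{Resolvent}\label{sec:res}

Let
\[
 \Psi=\sum_{k=0}^\infty\alpha^kq_k,
 \qquad
 M=I-\alpha A-\mu\alpha^2(\mu I-D)+\mu^2\alpha^3(A-S).
\]

\begin{theorem}\label{thm:gen}
In the setting of Theorem~\ref{thm:rec},
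\[
 \Psi M=M\Psi=(1-\mu^2\alpha^2)I,
\]
both as formal power series and at every $\alpha$ for which $\Psi$
converges.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rec}, the coefficients of $1$, $\alpha$ and $\alpha^2$
in $\Psi M$ are $I$, $0$ and $-\mu^2I$, and all later coefficients vanish.
Corollary~\ref{cor:left} gives the same for $M\Psi$. Since $M$ is a
polynomial, the products may be formed term by term whenever $\Psi$
converges.
\end{proof}

\begin{corollary}
Whenever $\Psi$ converges, the backtrack-downweighted Katz vector
$\mathbf{x}=\Psi\bone$, where $\bone$ is the vector of ones, satisfies
$M\mathbf{x}=(1-\mu^2\alpha^2)\bone$.
\end{corollary}

\begin{proof}
Apply $M\Psi=(1-\mu^2\alpha^2)I$ to $\bone$.
\end{proof}

\begin{remark}
As a formal power series, \eqref{eq:long} reads
\begin{equation}\label{eq:inv}
 \Psi^{-1}=I-\alpha A+\mu\alpha^2D-\mu^2\alpha^3S+\mu^3\alpha^4D-\cdots .
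\end{equation}
The factor $1-\mu^2\alpha^2$ in Theorem~\ref{thm:gen} is the denominator of
the geometric tail of this series.
\end{remark}

\section{Comparison with Earlier Proofs}\label{sec:comp}

Nothing in this section is needed for the results above. It records what the
proof owes to earlier work and which steps it removes.

\paragraph{Correcting the weights.}
The proof in \cite{AHN21} is an induction. It starts from $q_kA$, corrects
the walks that end with a backtracking step, and makes three further
adjustments for those that end with two. The source of this difficulty is
visible if our substitution is stopped early, at
\[
 w_{k+1}=w_k-\mu\,b_{k+1}w_{k-1}+\mu^2b_{k+1}b_k\,w_{k-1}.
\]
In the last term, step $k-1$ belongs both to the weighted initial segment
and to the final zigzag. Its sum must then be found by separating
reciprocated edges from one-way edges, and it comes to
$\mu^2[q_{k-1}-q_{k-2}(A-S)]$. In \eqref{eq:one} the initial segment and the
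zigzag never share a step. Every term is therefore a plain matrix product,
all terms are handled at once, and the initial values need no separate
argument.

\paragraph{Linear algebra.}
Bartholdi's theorem \cite[Theorem~2.4]{Bar99} concerns undirected graphs in
which the two orientations of an edge carry independent labels. It covers
directed graphs if we label the orientation $i\to j$ by $\alpha a_{ij}$. With
these labels it states that $\Psi=K(I-WK)^{-1}$, where
\[
 K=\Bigl(I+\frac{\mu\alpha^2}{1-\mu^2\alpha^2}\,D\Bigr)^{-1},
 \qquad
 W=\alpha(A-S)+\frac{\alpha}{1-\mu^2\alpha^2}\,S .
\]
Since $(1-\mu^2\alpha^2)(K^{-1}-W)=M$, comparing coefficients yields
\eqref{eq:rec}. His first proof is linear algebraic. In our setting, that
route introduces an unknown series for each directed edge and eliminates
these unknowns by solving for an edge and its reverse together. Related
determinant formulas are obtained from matrices indexed by edges; see, for
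example, \cite{IMS22}. Our proof has no unknown counts besides the $q_k$,
and it solves no system.

\paragraph{Inclusion--exclusion.}
Bartholdi's second proof \cite[section~6]{Bar99} is the closest to ours. The
use of $\theta=1-\mu$ and of back-and-forth motion along one edge is already
present there, and \eqref{eq:inv} is the expanded form of his formula. The
same device underlies the cluster method of Goulden and Jackson \cite{GJ79}.
That method expands every factor $1-\mu$, so a walk with $r$ backtracking
steps becomes $2^r$ marked walks. The marked walks must then be decomposed
and their generating function summed. Identity \eqref{eq:one} touches only
the final run of backtracking steps. It is a finite identity between numbers
attached to one walk, so there are no marked objects to decompose and no
series to sum.

For $\theta=0$, a version of \eqref{eq:long} for graphs with weighted edges
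is due to Arrigo, Higham, Noferini and Wood \cite{AHNW24}. Repeatedly
expanding a remainder term is also a familiar device from the lace
expansion \cite{Sl06}.

\section{Discussion}\label{sec:disc}

Our aim was a proof of the recurrence of \cite{AHN21} that can be checked
directly from the definitions. It consists of two observations. First, the
weight of any walk is an alternating sum over the zigzags with which it
ends. Second, on an unweighted graph the zigzags are counted by
$A,D,S,D,S,\ldots$. The second observation also explains the form of the
result. Period two accounts for the shift from $q_{k+1}$ to $q_{k-1}$. The
coefficient $A-S$ appears because the sequence begins with $A$ where exact
periodicity would require $S$. On an undirected graph these two matrices
coincide, and the fourth term disappears.

\begin{thebibliography}{10}

\bibitem{AD26}
F.~Arrigo and F.~Durastante,
\emph{Walk based Laplacians for modeling diffusion on complex networks},
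arXiv:2601.11338, 2026.

\bibitem{AGHN18}
F.~Arrigo, P.~Grindrod, D.~J. Higham, and V.~Noferini,
\emph{Non-backtracking walk centrality for directed networks},
J. Complex Networks, 6 (2018), pp.~54--78.

\bibitem{AHN21}
F.~Arrigo, D.~J. Higham, and V.~Noferini,
\emph{A theory for backtrack-downweighted walks},
SIAM J. Matrix Anal. Appl., 42 (2021), pp.~1229--1247.
Numbering follows arXiv:2012.02999.

\bibitem{AHNW24}
F.~Arrigo, D.~J. Higham, V.~Noferini, and R.~Wood,
\emph{Weighted enumeration of nonbacktracking walks on weighted graphs},
SIAM J. Matrix Anal. Appl., 45 (2024), pp.~397--418.

\bibitem{Bar99}
L.~Bartholdi,
\emph{Counting paths in graphs},
Enseign. Math., 45 (1999), pp.~83--131.
Numbering follows arXiv:math/0012161.

\bibitem{BL70}
R.~Bowen and O.~E. Lanford,
\emph{Zeta functions of restrictions of the shift transformation},
in Global Analysis, Proc. Sympos. Pure Math. 14, Amer. Math. Soc., 1970.

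\bibitem{GJ79}
I.~P. Goulden and D.~M. Jackson,
\emph{An inversion theorem for cluster decompositions of sequences with
distinguished subsequences},
J. London Math. Soc. (2), 20 (1979), pp.~567--576.

\bibitem{IMS22}
A.~Ishikawa, H.~Morita, and I.~Sato,
\emph{The Ihara expression for generalized weighted zeta functions of
Bartholdi type on finite digraphs},
arXiv:2202.06001, 2022.

\bibitem{Sl06}
G.~Slade,
\emph{The Lace Expansion and its Applications},
Lecture Notes in Math. 1879, Springer, 2006.

\bibitem{TP09}
A.~Tarfulea and R.~Perlis,
\emph{An Ihara formula for partially directed graphs},
Linear Algebra Appl., 431 (2009), pp.~73--85.

\end{thebibliography}

\end{document}
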